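# How many coordinates does a sliding-window point cloud need? A sharp Takens theorem for the Wasserstein distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Change points in a signal can be sought by projecting its sliding windows to a few coordinates and comparing the resulting point clouds in Wasserstein distance. We determine how many coordinates this requires when the signal is a typical observation of an invertible smooth system on a closed $m$-dimensional manifold. With $m+1$ coordinates, instead of the $2m+1$ of Takens, the $W_1$ distance between clouds is bi-Lipschitz equivalent to the $W_1$ distance between the hidden invariant measures. On compact invariant sets without short periodic orbits, one constant serves for all measures and all orthogonal projections, including those chosen from the data. With $m+2$ coordinates, under algebraic nondegeneracy conditions on the projection, the cloud of an aperiodic invariant measure determines the law of the signal among all stationary processes. Rotations of tori show that neither number can be lowered in general.

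## 1 Introduction

Heart rhythms, tremor and neuronal spiking are commonly described by low-dimensional dynamics seen through one sensor. Shvetsov, Buzun and Dylov [1] detect changes in such recordings in three steps. They form sliding windows of several hundred samples, reduce them to three principal components, and compute the Wasserstein distance between the clouds on the two sides of a moving time point. Their theory concerns the threshold under the null hypothesis. It leaves open whether a change can still be seen once most coordinates and the whole time order have been discarded.

We formalize the question as follows. A hidden state evolves by $x_{t+1}=Sx_t$, and the signal is $X_t=f(x_t)$. A *regime* is an $S$-invariant probability measure $\nu$. A $d\times M$ matrix $B$ turns each window into a point
$$\Phi(x)=B\big(f(x),f(Sx),\dots,f(S^{M-1}x)\big)^{\top}\in\mathbb R^d .\tag{1}$$
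The *cloud* of $\nu$ is the image measure $\Phi\nu$. We ask when it distinguishes $\nu$ from two kinds of alternatives:

- $\mathcal H_1$: another regime, possibly with other parameter values;
- $\mathcal H_2$: an arbitrary stationary process.

Sliding-window geometry of periodic and quasi-periodic signals is studied in [2, 3], and Wasserstein distances between delay clouds appear in [4, 5]. The usual justification is the theorem of Takens [6], which makes $\Phi$ an embedding for $d\ge 2m+1$. Sauer, Yorke and Casdagli [7] extended it to fractal sets and to a matrix $B$ fixed in advance. Measure-theoretic versions use $2m+1$ coordinates [8], or $2m+2$ to identify the dynamics up to conjugacy [9]. In [10], models with $D$ parameters are identified from $2D+1$ random features. Barański, Gutman and Śpiewak [11] proved almost sure injectivity for $d>m$, and Śpiewak [12] added pointwise Lipschitz bounds. In both papers the measure is fixed before $f$ is chosen.

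There are two obstacles. For $d\le 2m$ the map $\Phi$ can have self-intersections that survive perturbation, and a regime may concentrate near them. Moreover, if $d<M$, then for every $f$ some projection identifies two states. So no embedding theorem covers all the matrices that the data might select.

We therefore do not require injectivity. The key fact is that for $d>m$ a single orbit can meet the self-intersections only a bounded number of times, whatever $B$ is. This gives Lipschitz stability against $\mathcal H_1$ with $m+1$ coordinates (Theorem 2). An algebraic argument then treats $\mathcal H_2$ with $m+2$ coordinates, for aperiodic regimes and nondegenerate $B$ (Theorem 3). Both counts are optimal in general (Theorem 4). For a signal with one frequency, the second count is three, the number used in [1].

## 2 Methodology

### 2.1 The first window: states and clouds

Let $\Omega$ be a compact subset of a Euclidean space, of upper box dimension $m$. Let $\Theta\subset\mathbb R^D$ be a closed ball of parameters, with $D=0$ allowed. Put $E=\Theta\times\Omega$ and $E_\theta=\{\theta\}\times\Omega$. Throughout, $S$ is a bi-Lipschitz homeomorphism of $E$ that preserves every fiber $E_\theta$. The observable $f:E\to\mathbb R$ is Lipschitz, and $B$ has rank $d$. We write $b_i(w)=\sum_{l=0}^{M-1}B_{il}w^l$. *Plain delays* means $B=I$ and $M=d$.

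In the *smooth case*, $\Omega$ is a closed smooth submanifold of dimension $m\ge1$, $S$ is a $C^2$ diffeomorphism, and observables are $C^2$. Quasi-periodic signals correspond to $\Omega=\mathbb T^m$ and $S(\theta,\omega)=(\theta,\omega+\alpha(\theta))$, with waveform $f(\theta,\cdot)$.

Let $\psi_1,\psi_2,\dots$ be the monomials, rescaled so that their $C^2$ norms on a ball containing $E$ are summable. Let $a_j$ be independent and uniform on $[-1,1]$. A property holds for *almost every $f$* if, for every observable $f_0$ and every $\varepsilon>0$, it holds almost surely for $f_0+\varepsilon\sum_j a_j\psi_j$. This is a form of prevalence [13], and it implies density.

### 2.2 The second window: Wasserstein distances

Given a record $X_1,\dots,X_n$, put $V_t=B(X_t,\dots,X_{t+M-1})^\top$ and
$$\mu_l(\tau)=\frac1h\sum_{t=\tau-h}^{\tau-1}\delta_{V_t},\qquad \mu_r(\tau)=\frac1h\sum_{t=\tau}^{\tau+h-1}\delta_{V_t},\qquad T=\max_\tau W_1\big(\mu_l(\tau),\mu_r(\tau)\big).$$
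We use the dual formula $W_1(\nu,\nu')=\sup\{\int\varphi\,d(\nu-\nu'):\operatorname{Lip}\varphi\le1\}$. Lower bounds for $W_1$ also apply to the larger distances $W_p$.

### 2.3 Stability with $m+1$ coordinates

For comparison, we recall the known result.

**Theorem 1** ([7, 11]). *Take $D=0$ and plain delays, and suppose that $S$ has no periodic point of period less than $d$. If $d>2m$, then $\Phi$ is injective for prevalent $f$. If $d>m$ and a probability measure $\nu$ is fixed, then for prevalent $f$ the map $\Phi$ is injective on a set of full $\nu$-measure.*

Our extension rests on three lemmas. The first is a version of the standard transversality argument of [7].

**Lemma 1.** *Let $Z$ be a $\sigma$-compact subset of a Euclidean space with $\dim_H Z<r$. Let $L_\zeta f\in\mathbb R^r$ be jointly continuous, linear in $f$, and locally Lipschitz in $\zeta\in Z$. Then for almost every $f$ we have $L_\zeta f\ne0$ at every $\zeta$ for which $L_\zeta$ maps the polynomials onto $\mathbb R^r$.*

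*Proof.* Fix a set $J$ of $r$ indices, and consider those $\zeta$ for which the matrix $(L_\zeta\psi_j)_{j\in J}$ is invertible. Given the coefficients $a_j$ with $j\notin J$, the equation $L_\zeta f=0$ expresses $(a_j)_{j\in J}$ as a locally Lipschitz function of $\zeta$. The image of this function is Lebesgue null. The exceptional set of coefficient sequences is $\sigma$-compact, so Fubini's theorem applies. There are countably many $J$. ∎

Put $D_*=dM+2D$.

**Lemma 2** (Counting relations). *For almost every $f$ the following holds for all $B$. The values of $f$ on any $q$ orbits lying in at most two fibers satisfy at most $mq+D_*$ independent finite homogeneous linear relations with coefficients in the field $\mathbb Q(B)$ generated by the entries of $B$.*

*Proof.* Suppose that there are $r>mq+D_*$ such relations. Write the distinct points involved as iterates of $q$ base points. After clearing denominators, the coefficients are polynomials in $B$ with rational coefficients. There are countably many choices of iterates, polynomials, and assignments of base points to the two fibers.

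Each choice gives a family $L_\zeta$ indexed by $Z=\mathbb R^{dM}\times\Theta^2\times\Omega^q$, and $\dim_HZ\le D_*+mq$. Polynomials take arbitrary values at distinct points, so $L_\zeta$ is onto at the configuration in question. Lemma 1 excludes it. ∎

Given $B$ and $Y=E_\theta\cup E_{\theta'}$, call $x\in Y$ *ambiguous* if $\Phi(x)=\Phi(y)$ for some $y\in Y\setminus\{x\}$. In the smooth case, let $e\in\mathbb R^D$ be zero or a unit vector. Call $x$ *$e$-singular* if $D\Phi(x)$ is not injective on $\mathbb Re\oplus T\Omega$, where the tangent space is taken at $x$. Points $x_i$ of one orbit are *spread* if all the points $S^lx_i$, $-M\le l<3M$, are distinct. For $d>m$ put
$$k=\Big\lfloor\frac{D_*+m}{d-m}\Big\rfloor+1,\qquad N=16Mk .$$

**Lemma 3** (Bad points are rare on every orbit). *Let $d>m$. For almost every $f$, and for all $B,\theta,\theta',e$, a spread set in $Y$ contains fewer than $3k$ ambiguous points. In the smooth case it also contains fewer than $k$ points that are $e$-singular.*

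*Consequently, if $x\in Y$ is not periodic with period less than $N$, some $S^tx$ with $0\le t<N$ is neither ambiguous nor, in the smooth case, $e$-singular.*

*Proof.* Suppose that $x_1,\dots,x_{3k}$ are spread and $\Phi(x_i)=\Phi(y_i)$ with $y_i\ne x_i$. The *window* of $y$ is $\{y,\dots,S^{M-1}y\}$. Put $J_i=\{S^lx_i:-M<l\le2M-2\}$. A window meets at most one $J_i$.

Draw an arrow $i\to j$, $j\neq i$, when the window of $y_i$ meets $J_j$. Every subgraph has no more edges than vertices, so it has a vertex of degree at most two. The graph is therefore 3-colorable. Keep $k$ indices of one color.

The $d$ relations $\Phi(x_i)=\Phi(y_i)$ involve no point of $J_j$ for any other retained $j$. Their coefficients on $J_i$ have rank $d$, as two cases show.

- If the windows of $x_i$ and $y_i$ are disjoint, the coefficients on the window of $x_i$ form $B$.
- Otherwise $y_i=S^ux_i$ with $0<|u|<M$. Both windows lie in $J_i$, and the rows are the independent Laurent polynomials $(1-w^u)b_j(w)$.

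This gives $kd$ independent relations on at most $k+1$ orbits. By Lemma 2, $kd\le m(k+1)+D_*$, contrary to the choice of $k$.

For singular points, fix integers $t_1,\dots,t_k$. Take as parameters $B$, $e$, $x$, and unit vectors $v_i\in\mathbb Re\oplus T\Omega$ at $x_i=S^{t_i}x$. Their total dimension is at most $D_*+m+km<kd$. The equations are
$$B\big(Df(S^lx_i)\,DS^l(x_i)v_i\big)_{0\le l<M}=0,\qquad i=1,\dots,k .$$
If the $x_i$ are spread, these involve derivatives in nonzero directions at distinct points. Polynomials can have arbitrary gradients at distinct points, so the rank is $kd$ and Lemma 1 applies.

For the last assertion, use the $4k$ spread points $S^{4Mi}x$, $0\le i<4k$. ∎

**Theorem 2.** *Let $d>m$. For almost every $f$ the following statements hold.*

*(a) For all $B$ and $Y=E_\theta\cup E_{\theta'}$, every nonperiodic orbit in $Y$ contains fewer than $N$ ambiguous points. Two regimes on $Y$ with the same cloud are equal, provided one of them gives no mass to periodic points of period less than $N$.*

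*(b) In the smooth case, let $K\subset E$ be a compact invariant set with no periodic point of period less than $N$. There is a constant $C$ such that*
$$W_1(\nu,\nu')\le C\big[W_1(\Phi\nu,\Phi\nu')+W_1(\nu,S\nu)+W_1(\nu',S\nu')\big]\tag{2}$$
*for all $B$ with orthonormal rows, all $\theta,\theta'$, and all probability measures $\nu,\nu'$ on $K\cap Y$. In particular, regimes on $K\cap Y$ satisfy*
$$C^{-1}W_1(\nu,\nu')\le W_1(\Phi\nu,\Phi\nu')\le C\,W_1(\nu,\nu').\tag{3}$$

**Remark 1.** The number of coordinates does not depend on the number $D$ of parameters. The matrix $B$ may be computed from the record, for instance by PCA. For quasi-periodic signals, the condition on periods excludes finitely many rotation vectors.

**Remark 2.** Applying general position along an orbit is an idea familiar from mean dimension theory [14]. Formula (5) below resembles Kolmogorov's superposition theorem [15], with the time shifts of one map as inner functions.

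*Proof.* (a) On a nonperiodic orbit, times in one residue class modulo $4M$ give spread points. So the orbit has fewer than $12Mk$ ambiguous points.

The ambiguous set $A$ is $\sigma$-compact. Every compact $F\subset Y\setminus A$ satisfies $Y\cap\Phi^{-1}(\Phi F)=F$. Hence two regimes with equal clouds agree on $Y\setminus A$, and by invariance on $\bigcup_tS^{-t}(Y\setminus A)$. By Lemma 3 this union has full mass for one of them, and so for both.

(b) *Step 1: a uniform inverse bound at some time.* We claim that there is $c>0$ with the following property. For all $B,\theta,\theta'$ and $x\in K\cap Y$, some $z=S^tx$ with $0\le t<N$ satisfies
$$|\Phi(x')-\Phi(y)|\ge c|x'-y|\quad\text{for all }x',y\in Y\text{ with }|x'-z|\le c.\tag{4}$$

Otherwise choose counterexamples $B_j,\theta_j,\theta_j',x_j$ for $c=1/j$, with a violating pair $x'_{j,t}\neq y_{j,t}$ for each $t<N$. Let $e_j$ be the unit direction of $\theta'_j-\theta_j$, or zero if this difference vanishes. Pass to a subsequence along which all these objects converge, as do the unit directions of $x'_{j,t}-y_{j,t}$. Denote the limits by $B,\theta,\theta',x,e$, and $v_t$ for the directions. Then $x\in K$ and $x'_{j,t}\to S^tx$.

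If $\lim_j y_{j,t}\ne S^tx$, then $S^tx$ is ambiguous. If the limit equals $S^tx$, then $v_t\in\mathbb Re\oplus T\Omega$. Since the maps (1) converge in $C^1$, we get $D\Phi(S^tx)v_t=0$. So each of the first $N$ iterates of $x$ is ambiguous or $e$-singular, which contradicts Lemma 3.

*Step 2: superposition.* Let $U$ be the set of $z\in Y$ satisfying (4), and put $\chi=(1-\operatorname{dist}(\cdot,U)/c)_+$. By Step 1, $\sum_{t<N}\chi\circ S^t\ge1$ on $K\cap Y$. Given $\varphi$ with $\operatorname{Lip}\varphi\le1$ and $|\varphi|\le\operatorname{diam}E$, put
$$u_t=\chi\cdot\left(\frac{\varphi}{\max\big(1,\sum_{l<N}\chi\circ S^l\big)}\right)\circ S^{-t},\qquad 0\le t<N .$$
These functions have a Lipschitz constant $L$ independent of $\varphi,B,\theta,\theta'$.

For $x',y\in Y$, either $u_t$ vanishes at both points or (4) applies to the pair. Hence $|u_t(x')-u_t(y)|\le (L/c)|\Phi(x')-\Phi(y)|$. By Lipschitz extension, $u_t=g_t\circ\Phi$ on $Y$ for some $g_t:\mathbb R^d\to\mathbb R$ with $\operatorname{Lip}g_t\le L/c$. Thus
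$$\varphi=\sum_{t=0}^{N-1}g_t\circ\Phi\circ S^t\qquad\text{on }K\cap Y.\tag{5}$$

*Step 3: duality.* Integrating (5) gives
$$\int\varphi\,d(\nu-\nu')\le\sum_{t<N}\Big[\tfrac Lc\,W_1(\Phi\nu,\Phi\nu')+L\,W_1(\nu,S^t\nu)+L\,W_1(\nu',S^t\nu')\Big].$$
Since $W_1(\nu,S^t\nu)\le\sum_{l<t}(\operatorname{Lip}S)^l\,W_1(\nu,S\nu)$, this proves (2). The upper bound in (3) holds because $\Phi$ is Lipschitz uniformly in $B$. ∎

In the original setting of Takens, no periodic orbit has to be excluded.

**Corollary 1.** *Let $\Omega$ be a closed $m$-manifold and $\Phi=(f,f\circ S,\dots,f\circ S^m)$. For an open dense set of pairs $(S,f)\in\operatorname{Diff}^2(\Omega)\times C^2(\Omega)$, the map $\nu\mapsto\Phi\nu$ is bi-Lipschitz in $W_1$ on the set of all $S$-invariant probability measures.*

*Proof.* Call $x$ *regular* if it is not ambiguous and $D\Phi(x)$ is injective. The limiting argument of Step 1 shows that regularity is open in $(x,S,f)$. Suppose that every forward orbit contains a regular point. By compactness it does so within a bounded time, and this persists under perturbation of $(S,f)$. Steps 1–3 then give (3). It remains to show that such pairs are dense.

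By the Kupka–Smale theorem and a further perturbation, as in [6], we may assume that $S$ has finitely many points of period less than $N$. We may also assume that $A=DS^p(x)$ has simple eigenvalues at each such point $x$, where $p$ is its period. By Lemma 3 it suffices to show that each such $x$ is regular for almost every $f$.

Almost surely $f$ separates these finitely many points. The window of any other point $y$ consists of $m+1$ distinct points outside the orbit of $x$. So Lemma 1, with $Z=\Omega$, excludes $\Phi(y)=\Phi(x)$.

The rows of $D\Phi(x)$ are $\xi_aA^i$, where $\xi_a=Df(S^ax)DS^a(x)$, $0\le a<p$ and $a+pi\le m$. Let $\xi$ be a cyclic covector for $A$. By taking each $\xi_a$ to be a suitable $\xi A^j$, we can make the rows equal to $\xi,\xi A,\dots,\xi A^m$ in some order. Hence some $m\times m$ minor is a nonzero polynomial in $(\xi_a)$. The joint law of the $\xi_a$ is absolutely continuous, so this minor is almost surely nonzero. ∎

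### 2.4 Arbitrary alternatives with $m+2$ coordinates

Call $B$ *separating* if $w$ is a rational function of the ratios $b_i(w)/b_j(w)$. Call a regime *aperiodic* if it gives no mass to periodic points. A periodic waveform sampled at a step incommensurate with its period gives an aperiodic regime.

**Theorem 3.** *Let $d>m+1$. For almost every $f$, the following holds for every $\theta$, every separating $B$, and every aperiodic regime $\nu$ on $E_\theta$.*

*Let $(Z_t)_{t\in\mathbb Z}$ be any real stationary process such that $V_t=B(Z_t,\dots,Z_{t+M-1})^\top$ has marginal law $\Phi\nu$. Then the process $(V_t)$ has the law of $(\Phi(S^tx))$ with $x\sim\nu$. If, in addition, the $b_i$ have no common zero on the unit circle, then $(Z_t)$ has the law of $(f(S^tx))$.*

**Remark 3.** Plain delays are separating. So is any $B$ whose row space contains the real and imaginary parts of a harmonic $(\zeta^l)_{l<M}$ with $\zeta^M=1$, $\zeta\ne\pm1$. Indeed, the harmonic and its conjugate give the Möbius ratio $(1-\bar\zeta w)/(1-\zeta w)$.

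Neither condition on $B$ can simply be dropped. If $B$ reads only even lags, the even and odd samples may come from independent copies of the signal. A common zero on the unit circle is a tone that $B$ erases.

**Remark 4.** For plain delays and one regime fixed in advance, the statement follows from [11] by the one-extra-coordinate argument of [9]. That argument is unavailable after a general projection, because consecutive points $V_t$ need not share any coordinate.

*Proof.* By Theorem 2(a) and invariance, the ambiguous set of $E_\theta$ is $\nu$-null. So $y_t=\Phi^{-1}(V_t)$ is almost surely defined. It is a stationary process with marginal law $\nu$.

Call a two-sided sequence $(y_t)$ of nonperiodic points of $E_\theta$ a *path* if $\Phi(y_t)=B(z_t,\dots,z_{t+M-1})^\top$ for all $t$ and some real sequence $z$. A *switch* is a time $t$ with $y_{t+1}\ne Sy_t$. We show that our random path has no switches.

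Write $b_i=g\beta_i$, where $g$ is the monic greatest common divisor of the $b_i$. All these polynomials have coefficients in $\mathbb Q(B)$. Let $s$ denote the time shift. Along any path, $G=\Phi$ satisfies
$$\beta_i(s)\,G_j(y_\cdot)=\beta_j(s)\,G_i(y_\cdot)\qquad\text{for all }i,j.\tag{6}$$

*A rank inequality.* Let $F\subset E_\theta$ be a finite set of nonperiodic points meeting exactly $q$ orbits. Consider the linear map from the values of $f$ to $\Phi|_F\in(\mathbb R^d)^F$. The span of the $b_i$ has a basis with $d$ distinct degrees. Nonempty finite sets of integers satisfy $|A+A'|\ge|A|+|A'|-1$. Counting leading terms on each orbit therefore shows that this map has rank at least $|F|+(d-1)q$.

Suppose that $\Phi|_F$ lies in a subspace $H$ defined over $\mathbb Q(B)$. Then $f$ satisfies at least $|F|+(d-1)q-\dim H$ independent relations. Lemma 2 gives
$$(d-1-m)\,q\le D_*+\dim H-|F|.\tag{7}$$
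Put $q_0=(D_*+M)/(d-1-m)$.

*Step 1: a path meets at most $q_0$ orbits.* Let $F$ be its range over a finite time interval. Let $H$ consist of the $G\in(\mathbb R^d)^F$ for which $G(y_t)=B(z_t,\dots,z_{t+M-1})^\top$ has a solution $z$ on that interval.

Let $l$ index the last nonzero column of $B$, and choose $i$ with $B_{il}\ne0$. The first $l$ values of $z$ and the $|F|$ values of $G_i$ determine all relevant values of $z$ by a linear recursion. They therefore determine $G$. So $\dim H\le|F|+M$, and (7) applies.

*Step 2: all paths with finite range together meet at most $q_0$ orbits.* Take finitely many such paths and let $F$ be the union of their ranges. Let $H$ be the space of $G$ satisfying (6) along each of them.

The vector $\beta(w)$ never vanishes. The $a\in\mathbb C^d$ for which $a\cdot\beta$ has a zero on the unit circle therefore form a set of real dimension at most $2d-1$. Choose $a$ outside this set. If $G$ lies in the complexification of $H$ and $a\cdot G=0$, then (6) gives $(a\cdot\beta)(s)\,G_j(y_\cdot)=0$. A bounded two-sided solution of this recurrence is zero, so $G=0$. Thus $\dim H\le|F|$, and (7) applies again.

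*Step 3: a path with infinitely many switches in both time directions has finite range.* Put
$$\Delta_{ij}(s,w)=\beta_i(s)\beta_j(w)-\beta_j(s)\beta_i(w).$$
We first show that the greatest common divisor of the $\Delta_{ij}$ in $\mathbb C(w)[s]$ is $s-w$.

Separation gives homogeneous polynomials $P_1,P_2$ of equal degree with $P_1(\beta(w))=wP_2(\beta(w))\not\equiv0$. A common root $s_0$ in the algebraic closure satisfies $\beta(s_0)=\lambda\beta(w)$ with $\lambda\neq0$. Substituting $s_0$ in the identity gives $s_0=w$. This root is simple, because the Wronskian of $\beta_1,\beta_2$ is nonzero. Bézout's identity, after clearing denominators, now gives polynomials $A_{ij}$ and $r\ne0$ with
$$r(w)(s-w)=\sum_{i,j}A_{ij}(s,w)\,g(w)\Delta_{ij}(s,w).\tag{8}$$

Consider the sequence of measures $\pi_t=\delta_{y_t}$. Let $s$ act by shifting $t$, and let $w$ act by pushing measures forward under $S$. These actions commute. Equation (6) says that $f$ integrates to zero against every measure $(g(w)\Delta_{ij}\pi)_t$. By Step 1 and Lemma 2, these measures span a finite-dimensional space. So they are supported in one finite set. By (8), all the measures
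$$r(w)\big(\delta_{y_{t+1}}-\delta_{Sy_t}\big),\qquad t\in\mathbb Z,$$
are also supported in one finite set $F_0$.

Consider a switch. If $y_{t+1}$ and $Sy_t$ lie on different orbits, no terms cancel. If they lie on one orbit, the lowest term of $r$ survives for the earlier point and the highest term survives for the later one. In both cases the two points belong to the finite set $\bigcup_{0\le l\le\deg r}S^{-l}F_0$. Between consecutive switches the path follows a nonperiodic orbit, so that segment is determined by its endpoints. There are thus finitely many possible segments, which proves Step 3.

*End of the proof.* By Poincaré recurrence, the random path almost surely has either no switch or infinitely many in both directions. In the second case, Steps 2 and 3 place $y_0$ in a fixed countable set. This has probability zero, because an aperiodic regime has no atoms. Hence $y_t=S^ty_0$, which is the first assertion.

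The stationary sequence $Z_t-f(y_t)$ is annihilated by every $b_i(s)$, and hence by $g(s)$. Suppose that $g$ has no zero on the unit circle. Then the state vector of a nonzero solution of this recurrence tends to infinity in at least one time direction. Stationarity excludes this, so $Z_t=f(y_t)$. ∎

### 2.5 Consequences for change point detection

**Corollary 2.** *The following statements hold for almost every $f$.*

*(a) In the setting of Theorem 2(b), let the states $x_t\in K$ follow $S$ except for a possible jump at time $\tau$, where the parameter may also change. Suppose that $|X_t-f(x_t)|\le\sigma$. Let $\Delta$ be the $W_1$ distance between the empirical measures of the hidden states in the two windows at $\tau$. For every $B$ with orthonormal rows,*
$$C^{-1}\Delta-C(\sigma+h^{-1})\le W_1\big(\mu_l(\tau),\mu_r(\tau)\big)\le C(\Delta+\sigma+h^{-1}).$$

*(b) In the setting of Theorem 3, let $\nu$ be ergodic and $x\sim\nu$. Let the signal be $f(S^tx)$ before time $\lfloor\kappa n\rfloor$ and a bounded stationary ergodic process $Z_t$ afterwards. Add independent Gaussian white noise of any fixed variance. Let $h=\lfloor\gamma n\rfloor$ with $0<\gamma<\kappa<1-\gamma$. Let $B$ be chosen in any way from a fixed compact set of separating matrices whose $b_i$ have no common zero on the unit circle.*

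*If the two signals differ in law, then $\liminf_n T>0$ almost surely. If the first signal continues throughout, then $T\to0$ almost surely.*

*Proof.* (a) The empirical measure $\nu$ of an orbit segment of length $h$ satisfies $W_1(\nu,S\nu)\le\operatorname{diam}(E)/h$. Noise moves each cloud point by at most $\sigma\sqrt M$. Fewer than $M$ sliding windows straddle $\tau$. Now apply (2) and the Lipschitz bound for $\Phi$.

(b) The noisy processes are ergodic, and $h$ is proportional to $n$. By the ergodic theorem, their empirical $M$-window laws converge in $W_1$, uniformly over segments of length $h$. This gives $T\to0$ when there is no change.

At the change point, the two limits project under $B$ to the two noiseless clouds convolved with the same Gaussian. They differ, by Theorem 3 and because the Gaussian characteristic function has no zeros. Their distance is continuous in $B$, so it is bounded below on the compact set. ∎

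## 3 Examples

We now show that the counts $m+1$ and $m+2$ are optimal.

**Theorem 4.** *Let $\Omega=\mathbb T^m$, $D=0$, and use plain delays.*

1. *Let $d<m$ and let $S$ be a rotation of finite order. For every $f\in C^\infty$, two distinct regimes have the same cloud.*
2. *Let $d=m$. There are rotations of arbitrarily large finite order for which (3) fails, for every constant $C$, on a nonempty open set of $f\in C^2$.*
3. *Let $d=m+1$, let $S$ be an ergodic rotation, and let $\nu$ be Lebesgue measure. For almost every $f\in C^2$, some bounded stationary ergodic process has the cloud $\Phi\nu$ and differs in law from the signal.*

### 3.1 Invisible changes for $d<m$

*Proof of part 1.* The phenomenon is related to the Vitushkin–Henkin theory of linear superpositions [16]. We use the classical count that produces a common multiple of differential operators.

Let $p$ be the order of $S$. Choose a ball $U$ with $p$ disjoint iterates, on which each $\Phi\circ S^j$ has constant rank. After shrinking $U$, there are nowhere vanishing smooth vector fields $v_j$ tangent to the fibers of $\Phi\circ S^j$. Put $\mathcal D_ju=\operatorname{div}(uv_j)$. For $u\in C_c^\infty(U)$, the map $\Phi\circ S^j$ sends the signed measure $\mathcal D_ju\,dx$ to zero.

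We seek operators $P_j=\sum_{|\alpha|\le r}\partial^\alpha\circ c_{j\alpha}$ such that $\mathcal D_jP_j$ does not depend on $j$. With coefficients written to the right of the derivatives, this is a pointwise linear system for the functions $c_{j\alpha}$. It has $p\binom{r+m}m$ unknowns and $(p-1)\binom{r+1+m}m$ equations. For large $r$ it therefore has a smooth nonzero solution on a smaller ball.

The common operator $P=\mathcal D_jP_j$ is nonzero, since principal symbols multiply. Choose a test function $u$ with $Pu\ne0$. Then $\Lambda=\sum_{j<p}S^j(Pu\,dx)$ is nonzero and invariant, and $\Phi\Lambda=0$. The required regimes are $dx\pm\varepsilon\Lambda$ for small $\varepsilon$. ∎

### 3.2 Instability for $d=m$

*Proof of part 2.* We construct an observable for which an oscillation in the cloud can be cancelled at the cost of much faster oscillations, which are cheaper in $W_1$.

*Step 1: a linear model.* Let $m\ge2$, $r=m-1$ and $p=rL$, with $L$ large and even. Write $j\in\mathbb Z_p$ as $ri+l$, where $i\in\mathbb Z_L$ and $0\le l<r$. Put $G_j=2^{-|i|}$, where $|i|$ is the distance to zero in $\mathbb Z_L$. Then $a_j=G_{j+r}/G_j\in\{\frac12,2\}$.

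Fix a *type* $a\in\{\frac12,2\}$, and choose $j_0\in\{0,-1\}$ with $a_{j_0}=a$. Choose $\gamma_j\in[0,1]$ whose increments $\kappa_j=\gamma_{j+r}-\gamma_j$ satisfy
$$\kappa_{j_0}=-(L-1)/L,\qquad |\kappa_j|=1/L\quad(j\neq j_0).$$
For this, use a sawtooth on the residue class of $j_0$ modulo $r$, and alternate $0,1/L$ on the other classes. On $\mathbb R^m$, with coordinates $(u,x_0,\dots,x_{r-1})$, define
$$z_j=G_j(x_l+\gamma_ju),\qquad A_j=(z_j,\dots,z_{j+r}).$$

Put $n_a=(-a,0,\dots,0,1)$ and $\varepsilon_j=G_{j+r}\kappa_j$. Then $n_{a_j}\cdot A_j=\varepsilon_ju$. So $A_j$ determines $u$, and then each $x_l$, which makes it invertible. Within a window the numbers $G_j$ differ by a factor of at most two. Solving for $u$ and $x$ therefore gives, for small $\eta\in\mathbb R^r$,
$$(u+\eta\cdot x)\circ A_j^{-1}=\varepsilon_j^{-1}\big[(1+O(|\eta|))\,n_{a_j}+O(|\eta||\kappa_j|)\big].\tag{9}$$
The constants depend only on $m$. Moreover, $\|A_{j_0}\|=O(1)$, $|\varepsilon_{j_0}|\ge\frac14$, and $\sum_{j\ne j_0}|\varepsilon_j|=O(1/L)$.

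For a small $\delta=\delta(m)>0$, define the cone of covectors $\Gamma_a=\{t(n_a+\xi):t\ne0,\ |\xi|\le\delta\}$. If $\xi\in\Gamma_a$, then $\xi A_{j_0}=t'(u+\eta\cdot x)$, where $|\eta|=O(\delta)$ and $|t'|$ is comparable to $|\xi|$. Put $R_j=A_{j_0+j}A_{j_0}^{-1}$. For large $L$ and every $\xi\in\Gamma_a$, (9) yields
$$\xi R_j^{-1}\in\operatorname{int}\Gamma_{a_{j_0+j}}\quad(0<j<p),\qquad\sum_{j=1}^{p-1}\frac{|\xi|}{|\xi R_j^{-1}|}<\frac12 .\tag{10}$$
These conditions persist under small perturbations of the $R_j$.

For $m=1$ they hold with a single type, $\Gamma=\mathbb R\setminus\{0\}$, $j_0=0$, $z_0=u$, and $z_j=u/(4p)$ for $j\neq0$.

*Step 2: the observable.* Let $Q=(-1,1)^m$. For each center $c\in\bar Q$ and each type, consider the cyclic word $z(A_{j_0}^{-1}(v-c))$, and add $c$ to its window at $j_0$. That window now equals $v$. For a small fixed $\rho$ and $|v-c|\le2\rho$, all other letters lie in $(-\frac12,\frac12)$.

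Cover $\bar Q$ by finitely many open balls $O_c$ of radius $\rho$. Let $S$ be a rotation of order $p$. For each ball and type, choose a small coordinate patch in $\mathbb T^m$, parametrized by $|v-c|\le2\rho$. Add an extra copy $U_*$ of one patch. Arrange that the $p$ iterates of all the patches are pairwise disjoint. Choose a smooth $f_0$ that reads the corresponding word along each orbit, starting at the letter $j_0$.

Let $f$ be $C^2$-close to $f_0$. On each patch, $\Phi$ has an inverse branch defined on $O_c$. The maps $\Phi\circ S^j\circ\Phi^{-1}$ are $C^2$ diffeomorphisms onto their images, and their derivatives satisfy (10). They send $O_c\cap Q$ into $Q$, because each output coordinate is either a coordinate of $v$ or close to one of the other letters.

*Step 3: cancellation.* For a complex measure $\Lambda$, put
$$\|\Lambda\|=\sup\Big\{\Big|\int g\,d\Lambda\Big|:\ g\text{ real},\ |g|\le1,\ \operatorname{Lip}g\le1\Big\}.$$
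If (3) held, then $\|\Lambda\|\le C'\|\Phi\Lambda\|$ for all invariant $\Lambda$. To see this, take real and imaginary parts, subtract a multiple of Lebesgue measure to make the mass zero, and use the Jordan decomposition.

A *wave* is a family of measures $\alpha(v)e^{i\lambda\psi(v)}dv$, with $\lambda\to\infty$. Here $\alpha\in C^1_c(Q)$, the real phase $\psi$ is $C^2$ near $\operatorname{supp}\alpha$, and $D\psi\in\Gamma_a$ on $\operatorname{supp}\alpha$ for one type $a$. Its *weight* is $\int|\alpha|/|D\psi|$. Integration by parts gives
$$\int g\alpha e^{i\lambda\psi}=\frac i\lambda\int\Big[\nabla g\cdot\frac{\alpha\nabla\psi}{|\nabla\psi|^2}+g\operatorname{div}\frac{\alpha\nabla\psi}{|\nabla\psi|^2}\Big]e^{i\lambda\psi}.$$
The integral of the second term tends to zero uniformly in $g$, by the Riemann–Lebesgue lemma and Arzelà–Ascoli. So a wave has norm at most $(\text{weight}+o(1))/\lambda$.

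Take a wave supported in $O_c$, lift it to a patch of its type, and sum the $p$ iterates of the lift. The result is invariant. Its image under $\Phi$ is the original wave plus $p-1$ further waves. By (10), these have at most half the original weight in total.

Start with such a lift to $U_*$, with $\alpha\ge0$ and weight one. Split the waves in its image by a nonnegative smooth partition of unity subordinate to the balls $O_c$. Cancel each piece by a lift to an ordinary patch, and repeat. After $j$ rounds we have invariant measures $\Lambda_\lambda$ with
$$\limsup_{\lambda\to\infty}\lambda\|\Phi\Lambda_\lambda\|\le2^{1-j}.$$
The restriction of $\Lambda_\lambda$ to $U_*$ never changes. Test it against the real and imaginary parts of $\lambda^{-1}e^{-i\lambda\psi\circ\Phi}$, multiplied by a cutoff. This gives $\liminf_\lambda\lambda\|\Lambda_\lambda\|\ge c_0>0$, with $c_0$ independent of $j$. For large $j$ we contradict $\|\Lambda\|\le C'\|\Phi\Lambda\|$. ∎

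### 3.3 A random signal with the same cloud for $d=m+1$

*Proof of part 3.* Put $\Psi=(f,\dots,f\circ S^{m-1})$. Let $Z$ be the stationary Markov chain of order $m$ whose $(m+1)$-window law is $\Phi\nu$. It is bounded.

An invariant event of this chain is given by a set $A\subset\mathbb R^m$ whose indicator agrees almost surely on consecutive $m$-windows. This condition depends only on $\Phi\nu$, so $\Psi^{-1}A$ is $S$-invariant modulo null sets. Hence $Z$ is ergodic.

Suppose that $Z$ has the law of the signal. Then $\Psi(S^tx)$ is a Markov chain, with some transition operator $\Pi$. Choose $n_j\to\infty$ with $S^{n_j}\to\mathrm{id}$. For bounded continuous $g$ we have $\langle g,\Pi^{n_j}g\rangle\to\|g\|^2$ in $L^2(\Psi\nu)$, which forces $\|\Pi g\|=\|g\|$. Thus $\Psi\circ S$, and hence $\Phi$, is almost everywhere a function of $\Psi$. By Theorem 2(a), $\Psi$ is then injective on a set of full measure.

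For almost every $f$, the derivative $D\Psi$ is invertible somewhere. By Sard's theorem, $\Psi$ attains a regular value. This value has an even number of preimages, since a map $\mathbb T^m\to\mathbb R^m$ has degree zero. So two disjoint open sets are mapped diffeomorphically onto the same set, which contradicts almost everywhere injectivity. ∎

### 3.4 Comparison with the state of the art

Table 1 lists the guarantees for an $m$-dimensional manifold and a typical observable. Conditions on periodic points are omitted.

| Result | Coordinates | Measures | Projection | Conclusion |
|---|---|---|---|---|
| [6, 7] | $2m+1$ | all | fixed in advance | embedding of states |
| [8] | $2m+1$ | all | plain delays | embedding of measures |
| [9] | $2m+2$ | two, fixed in advance | plain delays | conjugacy |
| [11, 12] | $m+1$ | one, fixed in advance | plain delays | a.e. inverse, pointwise Lipschitz |
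| Theorem 2(b) | $m+1$ | all invariant | all orthogonal | bi-Lipschitz in $W_1$ |
| Theorem 3 | $m+2$ | all aperiodic invariant | all separating | projected law identified among all stationary signals |

*Table 1: Guarantees for sliding-window clouds.*

## 4 Conclusion

For a typical observable and away from short periodic orbits, $m+1$ coordinates preserve $W_1$ distances between regimes up to a constant, even though they need not determine the state. One more coordinate, with a nondegenerate projection, separates an aperiodic regime from every other stationary signal. Neither count can be reduced in general.

Our constants come from compactness and are not explicit, and the choice of a detection threshold is not addressed. We also leave open whether regimes are typically identifiable, without Lipschitz stability, at the borderline $d=m$.
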